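# Learning with Hierarchical Gaussian Kernels in Random Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With well-chosen weights, hierarchical Gaussian kernels can need exponentially smaller RKHS norms than radial kernels. We determine how much of this advantage remains after a random rotation of the inputs. For every distribution on $\mathbb R^d$, any risk reached after the rotation with norm $B\ge \ln d$, using any depth, architecture and weights, is reached to fixed accuracy by a radial kernel with norm $B^{O(\ln d/\ln\ln d)}$. We also show that this exponent is optimal, and that the gain attaining it can be created by the rotation itself.

## 1 Introduction

Steinwart, Thomann and Schmid [1] introduced hierarchical Gaussian kernels to give support vector machines (SVMs) some of the abilities of deep networks, among them weighting features and combining them into new ones. In their experiments the tuned kernels beat the standard Gaussian SVM on all 15 data sets. The closest competitor, however, was the random forest, while the deep networks did about as well as the standard SVM.

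The two leading methods both single out the coordinate axes, and forests are known empirically to lose their lead on tabular data when the features are rotated at random [2]. This suggests a question. *If the inputs are rotated at random, and depth, architecture and weights are then chosen in the best possible way, how much better than a radial kernel can a hierarchical Gaussian kernel be?* For weights fixed before the rotation, the question reduces to averaging. The difficulty is that arbitrarily many weights are chosen afterwards and may exploit accidental alignments between the new axes and the problem.

The closest earlier work shows what is lost by ignoring good coordinates. Ng [3] proved that rotation invariant algorithms suffer from irrelevant features, see also [4], and Donhauser, Wu and Yang [5] proved lower bounds for rotation invariant kernels. Coordinatewise weights are known to help if the target is sparse [6] or has anisotropic smoothness [7] in the given axes. Depth in related kernel constructions is studied in [8, 9], and the estimation error of learned kernels in [10]. None of these results bounds what optimized weights can gain in random coordinates, and we are not aware of an earlier bound of this kind for arbitrary distributions.

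We show that the answer is governed by
$$\kappa_d:=\frac{\ln d}{\ln\ln d}.$$
For every distribution, norm $B$ after the rotation can be replaced by a radial norm $B^{C\kappa_d}$, and for some distributions $B^{c\kappa_d}$ is necessary. A polynomial norm can thus do the work of a quasi-polynomial one, but not of an exponential one, as it can in the given coordinates.

Section 2 introduces the kernels, Section 3 presents the upper bound, and Section 4 gives two examples, the second of which proves optimality. The longer proofs are collected in the appendix.

## 2 Hierarchical Gaussian Kernels and Rotations

Throughout, $d\ge16$, $\ell:=\ln d$, and $U$ is uniformly distributed on $SO(d)$. We write $C,c$ for positive absolute constants that may change from line to line, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_k$ for the norm of the RKHS of a kernel $k$. Basic facts on kernels can be found in [11, Chapter 4]. For a matrix $M$ let
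$$g_M(x):=\exp(-x^\top Mx/2).$$

The hierarchical Gaussian kernels of depth 1 are the inhomogeneous Gaussian kernels $g_{\operatorname{diag}(a)}(x-x')$ with $a\in[0,\infty)^d$, where zero entries correspond to unused coordinates. Each further layer has the form
$$k=\exp\Bigl(-2\gamma^{-2}\sum_{i=1}^l w_i^2(1-k_i)\Bigr)\tag{1}$$
with kernels $k_1,\dots,k_l$ from the previous layer, see [1, Section 2]. Our upper bound holds for a larger class.

**Definition 2.1.** We write $\mathcal K$ for the set of kernels $\int g_{\operatorname{diag}(a)}(x-x')\,d\pi(a)$, where $\pi$ is a probability measure on $[0,\infty)^d$. We write $\mathcal K_{\rm rad}\subset\mathcal K$ for the set of finite convex combinations of the standard Gaussian kernels $k_\gamma(x,x')=\exp(-\gamma^{-2}|x-x'|^2)$.

The class $\mathcal K$ is closed under products and countable convex combinations. Expanding the exponential in (1) therefore shows that it contains every hierarchical Gaussian kernel. Moreover, for $k\in\mathcal K_{\rm rad}$ the kernel $e^{k-1}$ is a rotation invariant hierarchical Gaussian kernel of depth 2. Since $e^{k-1}-k/e$ is a kernel, we have $\|f\|_{e^{k-1}}\le\sqrt e\,\|f\|_k$, so such kernels could replace $\mathcal K_{\rm rad}$ below.

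For a finite signed measure $\sigma$ on $\mathbb R^d$, let $U\sigma$ be its image under $U$, and recall the maximum mean discrepancy
$$\|\sigma\|_k:=\sup_{\|f\|_k\le1}\int f\,d\sigma=\Bigl(\iint k\,d\sigma\,d\sigma\Bigr)^{1/2}.$$

## 3 Mathematical Analysis

Our main result says that a signal which no standard Gaussian kernel detects is, after a random rotation, not detected by any kernel in $\mathcal K$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/\ln d$, and let $\sigma$ be a signed measure on $\mathbb R^d$ of total variation at most 1 such that*
$$\sup_{\gamma>0}\|\sigma\|_{k_\gamma}^2\le\eta^{C\kappa_d}.$$
*Then, with probability at least $1-\eta$,*
$$\sup_{k\in\mathcal K}\|U\sigma\|_k^2\le\eta .$$

The proof is in the appendix. A union bound over a grid of weights costs a factor of about $d$ per coordinate, so we can afford it only for the $C\ln(1/\eta)/\ln\ln d$ largest weights. We show that the remaining weights can be traded for an isotropic Gaussian factor, using a determinant argument and analytic continuation in the kernel width.

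To translate the theorem into a statement on learning, let $L:Y\times\mathbb R\to[0,\infty)$ be a loss that is convex and 1-Lipschitz in its second argument, with $L(y,0)\le1$. Examples are the hinge loss and, for $Y\subset[-1,1]$, the pinball loss. For a distribution $P$ on $\mathbb R^d\times Y$, let $\mathcal R_{L,P}(f):=\int L(y,f(x))\,dP$, and let $UP$ be the distribution of $(Ux,y)$. For a class of kernels $\mathcal K'$ put
$$\mathcal R_{L,P}(\mathcal K',B):=\inf\{\mathcal R_{L,P}(f):k\in\mathcal K',\ \|f\|_k\le B\}.$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $P$, all $B\ge\ln d$ and all $\varepsilon\in(0,1]$,*
$$\mathcal R_{L,P}\bigl(\mathcal K_{\rm rad},(B/\varepsilon)^{C\kappa_d}\bigr)\le\mathcal R_{L,UP}(\mathcal K,B)+\varepsilon$$
*holds with probability at least $1-(\varepsilon/B)^2$.*

**Proof of Theorem 3.2:** Let $B':=(B/\varepsilon)^{C\kappa_d}$, let $r$ be the left-hand side, and define
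$$\mathcal B:=\{f:\|f\|_k\le B'\text{ for some }k\in\mathcal K_{\rm rad}\},\qquad
\mathcal C:=\{h:\|h\|_\infty\le B,\ \mathcal R_{L,P}(h)\le r-\varepsilon\}.$$
Since $\|f\|_\infty\le\|f\|_k$ for $k\in\mathcal K$, it suffices to show that $f\circ U\notin\mathcal C$ whenever $\|f\|_k\le B$. We may assume $\mathcal C\neq\emptyset$.

Both sets are convex. For $\mathcal B$ this follows from $\|\sum t_if_i\|_{\sum t_ik_i}^2\le\sum t_i\|f_i\|_{k_i}^2$. As $L$ is 1-Lipschitz, their distance in $L_1(P_X)$ is at least $\varepsilon$. The Hahn–Banach theorem thus gives a signed measure $\sigma$ of total variation at most 1, not depending on $U$, with
$$\int h\,d\sigma\ \ge\ \varepsilon+\sup_{f\in\mathcal B}\int f\,d\sigma\ \ge\ \varepsilon+B'\sup_\gamma\|\sigma\|_{k_\gamma},\qquad h\in\mathcal C.$$
Hence $\sup_\gamma\|\sigma\|_{k_\gamma}\le B/B'$, and for large $C$ Theorem 3.1 applies with $\eta:=(\varepsilon/B)^2/2$. On its event, $\|f\|_k\le B$ implies $\int f\circ U\,d\sigma\le B\sqrt\eta<\varepsilon$, and therefore $f\circ U\notin\mathcal C$. ∎

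Recall that the SVM decision function $f_{D,\lambda}$ minimizes $\lambda\|f\|_k^2+\mathcal R_{L,D}(f)$, where $\mathcal R_{L,D}$ is the empirical risk. The oracle inequality of [1] for $n$ samples is informative only if $\lambda$ is at least of order $1/n$. In this range we obtain a comparison of sample sizes.

**Corollary 3.3.** *For every $P$, $n\ge\ln^2d$ and $\varepsilon\in(0,1]$, there is an SVM with a kernel in $\mathcal K_{\rm rad}$, trained on at most $(n/\varepsilon)^{C\kappa_d}$ samples, whose expected risk $r$ has the following property. With probability at least $1-\varepsilon^2/n$ over $U$,*
$$r\le\mathcal R_{L,UP}(f_{D,\lambda})+4\varepsilon$$
*holds simultaneously for all hierarchical Gaussian kernels, all data sets $D$ and all $\lambda\ge1/n$.*

**Proof of Corollary 3.3:** Comparison with $f=0$ gives $\|f_{D,\lambda}\|_k\le B:=\sqrt n$. Choose $k'\in\mathcal K_{\rm rad}$ and $f$ with $\|f\|_{k'}\le B'$ attaining the left-hand side of Theorem 3.2 up to $\varepsilon$. By [12, Corollary 13.8], the SVM with kernel $k'$, parameter $\lambda'$ and $n'$ samples has expected risk at most $\mathcal R_{L,P}(f)+\lambda'B'^2+2/(\lambda'n')$. Take $\lambda':=\varepsilon/B'^2$ and $n':=\lceil2B'^2/\varepsilon^2\rceil$. ∎

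No assumption is made on the support, smoothness or covariance of $P$, or on how the weights are found. On the other hand, the results concern unclipped decision functions of bounded norm, and the radial kernel depends on $P$. The constants produced by the proof are very large, so the theorems describe growth in $d$ and do not predict errors on the data sets of [1].

## 4 Examples

In this section $L$ is the hinge loss, $d$ is sufficiently large, and the label is a function $y(x)\in\{-1,1\}$. For $d\sigma:=y\,dP_X$ we then have
$$\mathcal R_{L,P}(f)\ge1-\|f\|_k\|\sigma\|_k.\tag{2}$$

**Stripes.** The first example shows that Theorem 3.2 fails without the rotation. Let $x_1,\dots,x_d$ be independent and $\mathrm{Bin}(d,1/2)$-distributed, and let $y(x):=(-1)^{x_1}$. A narrow Gaussian kernel on the first coordinate has a Gram matrix close to the identity on $\{0,\dots,d\}$, so it reaches risk 0 with norm at most $d$.

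For the kernel $k(x,x')=g_{tI}(x-x')$, however,
$$\|\sigma\|_k^2=\mathbb E\sin^{2d}(\omega/2)\cdot\bigl(\mathbb E e^{-t\Delta^2/2}\bigr)^{d-1},$$
where $\omega\sim N(0,t)$ and $\Delta:=x_1-x_2$. If $t\le1/d$, the first factor is at most $(t/4)^d(2d-1)!!\le4^{-d}$. If $t\ge1/d$, the second is at most $e^{-cd}$ by the central limit theorem. By (2), radial kernels need norm $e^{cd}$ to reach risk $3/4$.

Theorem 3.1 now shows that after a random rotation, with high probability, every hierarchical Gaussian kernel needs norm $e^{cd/\kappa_d}$. In contrast, a network with $d+1$ ReLU units represents these labels in every coordinate system.

**Checkerboards.** In the second example the rotation helps, and by as much as Theorem 3.2 permits. Let $P_m$ be given by the uniform distribution on
$$X_m:=\{1,\dots,\lceil\ell\rceil\}^m\times\{0\}^{d-m}$$
and the labels $y(x):=(-1)^{x_1+\dots+x_m}$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $d\le B\le\exp(d^{1/4})$, some $m$ satisfies the following.*

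1. *In the given coordinates, $\mathcal R_{L,P_m}(\mathcal K,B^{c\kappa_d})\ge3/4$. In particular, this holds for $\mathcal K_{\rm rad}$.*
2. *With probability at least $1-1/d$, an inhomogeneous Gaussian kernel reaches risk 0 for $UP_m$ with norm at most $B$.*

*Consequently, $\kappa_d$ cannot be replaced by $o(\kappa_d)$ in Theorem 3.2 or in Theorem 3.1.*

**Weights.** On $X_m$ the label equals $\cos\langle\omega^*,x\rangle$ for $\omega^*:=(\pi,\dots,\pi)\in\mathbb R^m$. We approximate this frequency by a linear combination of only $Cm/\kappa_d$ of the new axes, projected onto $\mathbb R^m$. These axes are found by the greedy encoder for sparse regression codes of [13]. Their squared coefficients, together with a small isotropic part, are the weights of the kernel. The details are in the appendix. The construction uses $U$, and we do not claim that the weights can be found efficiently from samples.

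## A Appendix

Let $G:=\sqrt d\,U$ have rows $u_1,\dots,u_d$, and put $M_a:=\sum_ja_ju_ju_j^\top$ for $a\in[0,\infty)^d$. Let $Z\sim N(0,I_d)$.

Fix $\sigma\ne0$ of total variation at most 1, and let $\tau$ be the image of $\sigma\otimes\sigma$ under $(x,x')\mapsto x-x'$. Then $|\tau|(\mathbb R^d)\le1$. For $M\succeq0$ and $\omega\in\mathbb R^d$ define
$$F(M,\omega):=\int e^{i\langle\omega,x\rangle}g_M(x)\,d\tau(x)=\mathbb E\,\bigl|\hat\sigma(\omega+M^{1/2}Z)\bigr|^2\in[0,1].$$
We abbreviate $F(M):=F(M,0)$ and $p_t(\omega):=F(tI,\omega)$. Then
$$\delta:=\sup_{t\ge0}F(tI)=\sup_\gamma\|\sigma\|_{k_\gamma}^2,\qquad\sup_aF(M_a)=\sup_{k\in\mathcal K}\|U\sigma\|_k^2.$$

We use four elementary facts, in which $v\sim N(0,\operatorname{diag}(a))$.

* **(F1)** $F(M+M_a,\omega)=\mathbb E_vF(M,\omega+G^\top v)$.
* **(F2)** If $0\prec A\preceq A'$, the density of $N(0,A)$ is at most $(\det A'/\det A)^{1/2}$ times that of $N(0,A')$.
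* **(F3)** For fixed $a$ and $t\ge0$, we have $\mathbb E_UF(M_a+tI)\le\delta$. Indeed, the left-hand side equals $\mathbb EF\bigl((t+\sum_ja_j\Theta_j^2)I\bigr)$ with $\Theta$ uniform on the sphere of radius $\sqrt d$.
* **(F4)** If $\sum_ja_j\le T$ and $\max_ja_j\le\alpha$, then $\mathbb P(|v|^2>2T+4\alpha r)\le e^{-r}$. This follows from $\mathbb Ee^{|v|^2/(4\alpha)}\le e^{T/(2\alpha)}$.

**Lemma A.1.**

1. *There is an absolute constant $C_0\ge1$ such that every holomorphic $\phi$ on $\{\operatorname{Re}\zeta>0\}$ with $|\phi|\le1$ satisfies $\max_{[R,2R]}|\phi|\ge|\phi(1)|^{C_0R}$ for all $R\ge2$.*
2. *Let $\phi$ be holomorphic on the unit disc with values in a Banach space. If $\|\phi\|\le1$ everywhere and $\|\phi\|\le\beta$ on $(-1,1)$, then $\|\phi(i/2)\|\le\beta^{1/3}$.*

**Proof of Lemma A.1:** The two-constants theorem [14, Section 4.3] states that a holomorphic function bounded by 1, and by $\beta\le1$ on a part of the boundary, is bounded by $\beta^{h}$, where $h$ is the harmonic measure of that part. It extends to Banach spaces by applying functionals.

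For the first assertion, let $h$ be the harmonic measure of $[1,2]$ in the slit half-plane. Harnack's inequality in the disc $|\zeta-1/2|<1/2$ gives $h(1/R)\ge h(1/2)/R$. Now apply the theorem to $\phi(R\,\cdot)$. For the second, the harmonic measure of the diameter of the upper half-disc at $i/2$ is $1-\frac4\pi\arctan\frac12>\frac13$. ∎

The next lemma says that, on most of the data, spread-out weights dominate a quadratic form of not too small determinant. As in many volumetric arguments, a determinant serves as potential.

**Lemma A.2.** *Let $1/d\le\theta\le e^{-2}$ and $\varepsilon\in(0,1)$, and let $s$ be an integer with $16\ln(1/\varepsilon)/\ln(1/\theta)\le s\le d$. With probability at least $1-\varepsilon$, for every $b\in[0,1/s]^d$ with $\sum_jb_j=1$ there is a matrix $0\prec Q\preceq I$ such that*
$$\det Q\ge d^{-9}\qquad\text{and}\qquad|\tau|\bigl(\{x:x^\top M_bx<\theta\,x^\top Qx\}\bigr)\le\varepsilon.$$

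**Proof of Lemma A.2:** For $|J|=s$, the matrix $\sum_{j\in J}u_ju_j^\top$ is distributed as $d\,\Pi$, where $\Pi$ projects onto the row space of a standard Gaussian $s\times d$ matrix $\Gamma$. Rotation invariance gives $\mathbb E[\Gamma^\top\Gamma\mid\Pi]=d\,\Pi$. By Jensen's inequality, every fixed $\Sigma\succeq0$ therefore satisfies
$$\mathbb E\exp\Bigl(-\tfrac12\sum_{j\in J}u_j^\top\Sigma u_j\Bigr)\le\det(I+\Sigma)^{-s/2}.\tag{3}$$

Let $N:=\lceil8\ell/\ln(1/\theta)\rceil$, so that $d^{-9}\le\theta^N\le d^{-8}$. Draw $x_1,\dots,x_N$, independently of each other and of $U$, from a probability measure that is at least $|\tau|$. As long as the points are non-zero, define
$$\Sigma_0:=0,\qquad Q_i:=(I+\Sigma_i)^{-1},\qquad\Sigma_i:=\Sigma_{i-1}+\frac{(\theta^{-1}-1)\,x_ix_i^\top}{x_i^\top Q_{i-1}x_i}.$$
The matrix determinant lemma gives $\det Q_i=\theta^i$. Let $\mathcal E$ be the event that all $x_i\ne0$ and that $\sum_{j\in J}u_j^\top\Sigma_Nu_j\le sN$ for some $J$ with $|J|=s$. By (3),
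$$\mathbb P(\mathcal E)\le d^s(e\theta)^{sN/2}\le\theta^{sN/8}\le\varepsilon^{2N}.$$
Hence $\mathbb P(\mathcal E\mid U)<\varepsilon^N$ with probability at least $1-\varepsilon$.

Fix such a $U$ and suppose that some $b$ admits no $Q$. Then, with probability at least $\varepsilon^N$, we have $x_i^\top M_bx_i<\theta x_i^\top Q_{i-1}x_i$ for all $i\le N$. In that case all $x_i\neq0$ and
$$\sum_jb_j\,u_j^\top\Sigma_Nu_j=\operatorname{tr}(M_b\Sigma_N)\le N.$$
As $b_j\le1/s$, the left-hand side is at least the mean of the $s$ smallest numbers $u_j^\top\Sigma_Nu_j$. So $\mathcal E$ occurs, which contradicts $\mathbb P(\mathcal E\mid U)<\varepsilon^N$. ∎

The first part of the following lemma is Hamilton's gradient estimate [15]. The second is a crude spherical form of hypercontractivity [16].

**Lemma A.3.** *Let $t\ge1$.*

1. *The function $\Psi:=\sqrt{2\ln(1/p_t)}$ is 1-Lipschitz. In particular, $p_t(\omega)\le2p_t(\omega')^{1/2}$ if $|\omega-\omega'|\le1$.*
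2. *Let $\Theta$ be uniform on the sphere of radius $\sqrt d$ in a subspace of codimension at most 2. If $q\ge1$ and $\rho^2\le1/q$, then $\|p_t(\omega+\rho\Theta)\|_{L_q}\le C\,p_{t+\rho^2}(\omega)^c$.*

**Proof of Lemma A.3:** Let $\mathbb E'$ be the expectation under the law of $Z$ reweighted by $|\hat\sigma(\omega+\sqrt tZ)|^2/p_t(\omega)$. Then $\nabla\ln p_t(\omega)=t^{-1/2}\mu$ with $\mu:=\mathbb E'Z$. Jensen's inequality gives
$$e^{|\mu|^2}\le\mathbb E'e^{\langle\mu,Z\rangle}\le e^{|\mu|^2/2}/p_t(\omega).$$
Thus $|\mu|\le\Psi(\omega)$, which shows the Lipschitz bound. Its consequence follows from $\Psi(\omega')^2\le2\Psi(\omega)^2+2$.

For the second part, obtain $\Theta$ by projecting and normalizing $Z$, so that $\mathbb E|\Theta-Z|^2\le C$. Write $p_{t+\rho^2}(\omega)=\mathbb Ep_t(\omega+\rho Z)=e^{-r^2/2}$ with $r\ge0$. By Markov's inequality, with probability at least $1/2$ we have both $p_t(\omega+\rho Z)\le4e^{-r^2/2}$ and $|\Theta-Z|\le C$. On this event $\Psi(\omega+\rho\Theta)\ge r-C'$ for an absolute constant $C'$.

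If $r\le4C'$, the claim is trivial. Otherwise we use concentration on the sphere [17, Section 5.1]: the probability that $\Theta$ has distance at least $u$ from a set of measure at least $1/2$ is at most $2e^{-cu^2}$. It yields $\mathbb P(\Psi(\omega+\rho\Theta)\le r/2)\le2e^{-cqr^2}$, and hence
$$\mathbb E\,p_t(\omega+\rho\Theta)^q\le e^{-qr^2/8}+2e^{-cqr^2}.\qquad∎$$

In the following, $\xi$ is uniform on $\{-1,1\}^d$ and $\xi z$ denotes the coordinatewise product.

**Lemma A.4.** *Fix an integer $s'\ge1$, numbers $q\in[1,\ell]$ and $t>0$, a set $S\subset\{1,\dots,d\}$, and $a\in[0,\infty)^d$ supported on $S$. With $v\sim N(0,\operatorname{diag}(a))$ define*
$$W(S,a,t):=\mathbb E_v\sup_{S',w,z}\mathbb E_\xi\,p_t\bigl(G^\top(v+w+\xi z)\bigr).$$
*The supremum is over all $S'$ disjoint from $S$ with $|S'|\le s'$, all $w$ supported on $S'$ with $|w|^2\le t/q$, and all $z$ vanishing on $S\cup S'$ with $|z|^2\le t/(140\ell)$. Then*
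$$\mathbb E_UW(S,a,t)\le C\,d^{\,2+s'/q}\,\delta^c.$$

**Proof of Lemma A.4:** Dilating $\sigma$ does not change $\delta$, so we may assume $t=1$. For $j=2,3$ let $\beta_j:=\max_{1\le t'\le j}p_{t'}$. By (F2),
$$\beta_j\le2\sum_{i=0}^{(j-1)d}p_{1+i/d}.\tag{4}$$
Fix $v$, and write $V(S',w)$ for the supremum over $z$ alone.

*The supremum over $z$.* Fix $S'$ and $w$, let $J$ be the complement of $S\cup S'$, and condition on $G^\top v$ and $G^\top w$. Put $\omega:=G^\top(v+w)$. For $z\in\mathbb R^J$, the vector $G^\top z$ is then distributed as $|z|\Theta$, with $\Theta$ as in Lemma A.3. The function $p_1(\omega+G^\top z)$ extends to the entire function
$$h(z):=\int e^{i(\omega+G^\top z)^\top x}\,e^{-|x|^2/2}\,d\tau(x),\qquad z\in\mathbb C^J.$$
Since $\mathbb Ee^{\langle\Theta,x\rangle}\le e^{|x|^2}$, Minkowski's inequality gives $\|h(z)\|_{L_\ell}\le1$ whenever $|\operatorname{Im}z|^2\le1/(2\ell)$. For real $z$ with $|z|^2\le1/\ell$, Lemma A.3 gives $\|h(z)\|_{L_\ell}\le C\beta_2(\omega)^c$. Applying the second part of Lemma A.1 to $\zeta\mapsto h(\operatorname{Re}z+2\zeta\operatorname{Im}z)$, we obtain, with new constants,
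$$\|h(z)\|_{L_\ell}\le K:=C\beta_2(\omega)^c\qquad\text{for all }z\in\mathbb C^J\text{ with }|z|^2\le1/(9\ell).$$

Let $h_\alpha$ be the Taylor coefficient of $z^{2\alpha}$, where $\alpha$ is a multi-index of order $n$. For $n\ge1$, Cauchy's formula on the torus $|z_j|^2=\alpha_j/(9\ell n)$ yields
$$\|h_\alpha\|_{L_\ell}\le K(9\ell)^n\frac{n^n}{\prod_j\alpha_j^{\alpha_j}}\le K(9e\ell)^n\frac{n!}{\alpha!},$$
and the last bound also holds for $n=0$. There are at most $d^n=e^{\ell n}$ multi-indices of order $n$. Therefore $m_n:=\max_{|\alpha|=n}|h_\alpha|\,\alpha!/n!$ satisfies $\|m_n\|_{L_\ell}\le K(9e^2\ell)^n$. Averaging over the signs removes all monomials with an odd exponent, so for real $z$ the multinomial theorem gives
$$\mathbb E_\xi h(\xi z)=\sum_\alpha h_\alpha z^{2\alpha}\le\sum_{n\ge0}m_n|z|^{2n}.$$
As $9e^2/140<1/2$, we conclude that $\|V(S',w)\|_{L_\ell}\le2K$.

*The supremum over $S'$ and $w$.* Now condition on $G^\top v$ only. By (4) and Lemma A.3, $\|\beta_2(\omega)\|_{L_q}\le Cd\,\beta_3(G^\top v)^c$. We may assume that all exponents $c$ are at most 1. Since $q\le\ell$, Jensen's inequality then gives
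$$\|V(S',w)\|_{L_q}\le Cd\,\beta_3(G^\top v)^c.$$
For each $S'$ choose a $d^{-1/2}$-net of the admissible $w$. Altogether this gives at most $(3(d+1)\sqrt d)^{s'}\le d^{2s'}$ pairs $(S',w')$. If $|w-w'|\le d^{-1/2}$, then $V(S',w)\le2V(S',w')^{1/2}$ by the first part of Lemma A.3. Consequently,
$$\mathbb E\bigl[\sup_{S',w}V(S',w)\bigm|G^\top v\bigr]\le C\,d^{\,1+s'/q}\,\beta_3(G^\top v)^c.$$
Finally, (4), (F1) and (F3) give $\mathbb E_U\mathbb E_v\beta_3(G^\top v)\le6d\delta$, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 3.1:** With $C_0$ from Lemma A.1, put
$$\varepsilon:=\eta^{4C_0+2},\qquad\Lambda:=\ln\frac1\varepsilon,\qquad s:=\Bigl\lceil\frac{160\Lambda}{\ln\ell}\Bigr\rceil,\qquad\nu:=\frac{\varepsilon^5}{d^3},\qquad n_0:=2\log_2\frac1\nu+3.$$
Then $6\varepsilon\le\eta$ and $3\varepsilon\le(\eta/2)^{2C_0}$. Since $\Lambda\ge\ln\ell$ and $s\ge1$, we also have
$$s\ell+n_0\le C\Lambda\kappa_d.\tag{5}$$
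By assumption $\delta\le e^{-C_1\Lambda\kappa_d}\le\varepsilon$, where the absolute constant $C_1$ may be taken as large as we like. We show that the probability of $F(M_a)>\eta$ for some $a$ is at most $3\varepsilon$.

*Step 1: Only few scales matter.* For a unit vector $x$, the density of $\langle u_j,x\rangle$ is at most $1/2$. The set
$$E:=\{x:\min_j|\langle u_j,x\rangle|<\varepsilon^2|x|/d\}$$
thus satisfies $\mathbb E\,|\tau|(E)\le\varepsilon^2$. Discarding an event of probability at most $\varepsilon$, we assume $|\tau|(E)\le\varepsilon$.

Suppose that $F(M_a)>\eta$. Then $A:=\sum_ja_j>0$, say $2^i\le A<2^{i+1}$, and
$$(d\nu/\varepsilon)A|x|^2\le x^\top M_ax\le dA|x|^2,\qquad x\notin E.\tag{6}$$
Let $E_i:=\{x:\nu\le2^i|x|^2\le1/\nu\}$. Outside $E\cup E_i$, the values $g_{M_a}(x)$ and $g_{AI}(x)$ both lie in $[0,\varepsilon]$ or both lie in $[1-\varepsilon,1]$. Hence $\eta<\delta+2\varepsilon+|\tau|(E_i)$, so that $i$ belongs to the non-random set
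$$\mathcal I:=\{i\in\mathbb Z:|\tau|(E_i)\ge\varepsilon\}.$$
Every point lies in at most $n_0$ of the shells $E_i$, and thus $|\mathcal I|\le n_0/\varepsilon$.

We now add $\nu A$ to each $a_j$. By (6), this multiplies $x^\top M_ax$ by at most $1+\varepsilon$ outside $E$, and so changes $g_{M_a}$ there by at most $\varepsilon$. The new vector satisfies
$$F(M_a)\ge\eta-2\varepsilon,\qquad a\in[\nu2^i,2^{i+2}]^d,\qquad i\in\mathcal I.\tag{7}$$

*Step 2: Small dimensions.* Let $d_0$ be a large absolute constant and suppose that $d\le\max\{s,d_0\}$. Round every $a_j$ up to a power of two. By (F1) and (F2), the result $\bar a$ satisfies $F(M_{\bar a})\ge2^{-d/2}\varepsilon$. It lies in a non-random set of at most $n_0^{d+1}/\varepsilon$ vectors. By (F3), such an $\bar a$ exists with probability at most $n_0^{d+1}2^{d/2}\delta/\varepsilon^2$. Now (5) gives $d\ln n_0\le d\ell+n_0\le C\Lambda\kappa_d$, so this probability is at most $\varepsilon$ for large $C_1$. From now on, $d>\max\{s,d_0\}$.

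*Step 3: Inserting an almost isotropic factor.* Put $\theta:=\ell^{-1/10}$. Discarding another event of probability at most $\varepsilon$, we assume the conclusion of Lemma A.2. Let $S$ index the $s$ largest entries of $a$, let $\alpha$ be the smallest of these, and set
$$T:=\sum_j\min\{a_j,\alpha\},\qquad b_j:=\min\{a_j,\alpha\}/T\le1/s.$$
Let $Q$ be given by Lemma A.2. Since $M_a\succeq TM_b$, the complement of $X':=\{x:x^\top M_ax\ge\theta Tx^\top Qx\}$ has $|\tau|$-measure at most $\varepsilon$. The function
$$\phi(\zeta):=\int_{X'}g_{M_a+(\zeta-1)\theta TQ}\,d\tau$$
is holomorphic and bounded by 1 for $\operatorname{Re}\zeta>0$, and $\phi(1)\ge\eta/2$ by (7). Lemma A.1 gives a $\zeta\in[2,4]$ with $|\phi(\zeta)|\ge3\varepsilon$. As $F\ge0$, it follows that
$$F(M_a+t_1Q)\ge2\varepsilon\qquad\text{for some }t_1\in[\theta T,3\theta T].\tag{8}$$

*Step 4: Making this factor dominant.* Let $s':=\lceil\Lambda\ell^{2/5}\rceil$. Let $S'$ index the $s'$ largest entries of $a$ outside $S$, or all of them if there are fewer. Write $a=a^S+a'+a''$ for the parts on $S$, on $S'$, and on the remaining coordinates. The entries of $a'+a''$ sum to at most $T$, those of $a'$ are at most $T/s$, and those of $a''$ are at most $T/s'$.

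Apply (F1) and (F4) to $a'$, with $r=\Lambda$. By (8), some $w$ supported on $S'$ satisfies
$$|w|^2\le2T+4T\Lambda/s\le T\ell^{1/10},\qquad F(M_{a^S}+M_{a''}+t_1Q,\,G^\top w)\ge\varepsilon.$$
The function $\zeta\mapsto F(M_{a^S}+M_{a''}/\zeta+\zeta t_1Q,\,G^\top w)$, defined by the integral over $\tau$, is holomorphic and bounded by 1 for $\operatorname{Re}\zeta>0$. Let $R:=\ell^{4/5}$. By Lemma A.1, its value at some $\zeta\in[R,2R]$ is at least $e^{-C_0R\Lambda}$.

Next apply (F1) and (F4) to $a''/\zeta$, with $r=C_0R\Lambda+1$. The corresponding Gaussian vector is invariant under sign changes. Hence some $z$ vanishing on $S\cup S'$ satisfies
$$|z|^2\le\frac{2T}R+\frac{4T(C_0R\Lambda+1)}{Rs'}\le CT\ell^{-2/5}$$
and
$$\mathbb E_\xi F\bigl(M_{a^S}+\zeta t_1Q,\ G^\top(w+\xi z)\bigr)\ge\tfrac12e^{-C_0R\Lambda}.\tag{9}$$

*Step 5: The union bound.* Round $\zeta t_1$ up to a power $t$ of $1+1/d$, and round the non-zero entries of $a^S$ up to powers of two, obtaining $\bar a$. Then $t\ge T\ell^{7/10}$. With $q:=\ell^{3/5}$ and $d_0$ large, this gives
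$$|w|^2\le t/q,\qquad|z|^2\le Ct\ell^{-11/10}\le t/(140\ell).$$
By (F2), replacing $\zeta t_1Q$ by $tI$ in (9) loses at most a factor $\sqrt e\,d^{9/2}\le d^5$, and replacing $a^S$ by $\bar a$ loses at most $2^{s/2}$. Using (F1), (5) and $R\le C\kappa_d$, we obtain
$$W(S,\bar a,t)\ge\tfrac12\,d^{-5}\,2^{-s/2}e^{-C_0R\Lambda}\ge e^{-C\Lambda\kappa_d}.\tag{10}$$

By (7), we have $\nu2^i\le t\le12\ell T\le2^i/\nu$. The triple $(S,\bar a,t)$ therefore belongs to a non-random set of cardinality at most
$$(n_0/\varepsilon)\,(dn_0)^{s+1}\le e^{C\Lambda\kappa_d},$$
where we used $s\ln n_0\le s\ln s+n_0$, $s<d$ and (5). Moreover, $s'\ell/q\le2\Lambda\ell^{4/5}$, so Lemma A.4 gives $\mathbb E_UW\le e^{C\Lambda\kappa_d}\delta^c$ for each fixed triple. By Markov's inequality, (10) holds for some triple with probability at most $e^{C\Lambda\kappa_d}\delta^c$. This is at most $\varepsilon$ if $C_1$ is large enough. ∎

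For the lower bound, let $\bar u_j\in\mathbb R^m$ consist of the first $m$ entries of $u_j$. We identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}^{d-m}$. The last estimate in the following lemma is a version of a result of Gluskin [18].

**Lemma A.5.** *Let $d$ be large and $\ell\le m\le d^{1/3}$, and let $J_1,\dots,J_m\subset\{1,\dots,d\}$ be disjoint sets of size $\lfloor d/m\rfloor$. With probability at least $1-1/d$, for all $i,j$, all $|S|\le m$ and all $x\in\mathbb R^m$,*
$$|\bar u_j|^2\le Cm,\qquad\sum_{j\in S}\langle\bar u_j,x\rangle^2\le Cm\ell|x|^2,\qquad\max_{j\in J_i}|\langle\bar u_j,x\rangle|\ge c\sqrt\ell\,|x|.$$

**Proof of Lemma A.5:** The matrix with rows $\bar u_j$ is distributed as $\sqrt d\,\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $d\times m$ matrix $\Gamma$. The singular values of a standard Gaussian $n\times m$ matrix, $n\ge m$, are within $C(\sqrt m+r)$ of $\sqrt n$ with probability at least $1-2e^{-r^2}$, see [17, Theorem 4.6.1]. In particular, those of $\Gamma/\sqrt d$ lie in $[1/2,2]$ with probability at least $1-2e^{-cd}$. It thus suffices to treat the rows of $\Gamma$.

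By (F4), all rows have squared length at most $14m$ with probability at least $1-d^{-2}$. The second estimate follows from the singular value bound with $n=m$ and $r^2=2m\ell$, and a union bound over at most $d^m$ sets $S$.

For a fixed unit vector $x$ and fixed $i$,
$$\mathbb P\Bigl(\max_{j\in J_i}|(\Gamma x)_j|\le\tfrac12\sqrt\ell\Bigr)\le(1-d^{-1/6})^{|J_i|}\le e^{-\sqrt d/2}.$$
The unit sphere of $\mathbb R^m$ has a $(14m)^{-1/2}$-net with at most $d^m$ points. Outside an additional event of probability $md^me^{-\sqrt d/2}$, the maximum is therefore at least $\frac12\sqrt\ell-1$ for all unit vectors and all $i$. ∎

**Proof of Theorem 4.1:** Let $\ell\le m\le d^{1/3}$ and $N:=\lceil\ell\rceil$. For the inhomogeneous Gaussian kernel $k$ with weights $a$,
$$\|\sigma\|_k^2=\prod_{j=1}^m\frac1{N^2}\sum_{i=1}^N\sum_{i'=1}^N(-1)^{i-i'}e^{-a_j(i-i')^2/2}.$$
Each inner sum equals 1 plus two alternating sums that are not positive. Every factor thus lies in $[0,1/N]$. Consequently, $\|\sigma\|_k\le N^{-m/2}$ for all $k\in\mathcal K$, and (2) gives
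$$\mathcal R_{L,P_m}(\mathcal K,N^{m/2}/4)\ge3/4.\tag{11}$$

Now assume the event of Lemma A.5, and let $r_0:=\omega^*$. In step $i$, choose $j_i\in J_i$ maximizing $|\langle\bar u_j,r_{i-1}\rangle|$ and set
$$r_i:=r_{i-1}-\mu_i\bar u_{j_i},\qquad\mu_i:=\operatorname{sign}\langle\bar u_{j_i},r_{i-1}\rangle\cdot c'\sqrt\ell\,|r_{i-1}|/m.$$
For a small absolute constant $c'$, Lemma A.5 gives $|r_i|^2\le(1-c\ell/m)|r_{i-1}|^2$. After $s\le Cm/\kappa_d\le m$ steps we thus have $|r_s|^2\le m\ell^{-4}$. Moreover, $\mu_i^2\le C\ell/m$, and $|x|^2\le mN^2$ on $X_m$. The second estimate of Lemma A.5 therefore yields
$$V(x):=\sum_{i=1}^s\mu_i^2\langle u_{j_i},x\rangle^2\le Cm\ell^4,\qquad x\in X_m.$$

Let $(Z',Z)\sim N(0,I_{s+d})$ and
$$\Omega:=\sum_{i=1}^sZ_i'\mu_iu_{j_i}+\ell^{-3/2}Z.$$
Since $\sum_ju_ju_j^\top=dI$, the covariance of $\Omega$ has the form $M_a$. Hence $k(x,x'):=\mathbb E\cos\langle\Omega,x-x'\rangle$ is an inhomogeneous Gaussian kernel in the coordinates $Ux$. Its feature map $x\mapsto(\cos\langle\Omega,x\rangle,\sin\langle\Omega,x\rangle)$ shows that $f(x):=\mathbb E[\varrho\cos\langle\Omega,x\rangle]$ satisfies $\|f\|_k^2\le\mathbb E\varrho^2$ for every square integrable $\varrho$.

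Let $\varrho$ be the density of $N(1,\ell^{-6})^{\otimes s}\otimes N(\ell^{3/2}r_s,I_d)$ with respect to $N(0,I_{s+d})$. The density of $N(1,\ell^{-6})$ with respect to $N(0,1)$ is at most $e\ell^3$, so
$$\mathbb E\varrho^2\le(e\ell^3)^s\exp(\ell^3|r_s|^2)\le\exp\bigl(Cm(\ln\ell)^2/\ell\bigr).$$
Under the reweighted law, the first $m$ entries of the mean of $\Omega$ are $\sum_i\mu_i\bar u_{j_i}+r_s=\omega^*$. For $x\in X_m$ we thus get
$$y(x)f(x)=\exp\bigl(-\tfrac12\ell^{-6}V(x)-\tfrac12\ell^{-3}|x|^2\bigr)\ge e^{-Cm/\ell}.$$
A multiple of $f$ therefore has hinge risk 0 and norm at most $\exp(C_2m(\ln\ell)^2/\ell)$, for an absolute constant $C_2$.

Finally, choose $m:=\lfloor\ell\ln B/(C_2(\ln\ell)^2)\rfloor$, which lies in $[\ell,d^{1/3}]$ for large $d$. The norm is then at most $B$, which is the second assertion. Since $N^{m/2}/4\ge B^{c\kappa_d}$, the first assertion follows from (11). ∎
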